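\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title[The DG error estimate for optimal control problems]
{A short proof and a correction of the discontinuous Galerkin error estimate for optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49M25, 49K15, 65L60, 65L70}

\begin{abstract}
We consider the discontinuous Galerkin discretization, of any degree $r\ge0$, of a smooth nonlinear optimal control problem for ordinary differential equations with box constraints. Let $\bar u$ be a local solution of bounded variation at which the second derivative of the cost is coercive, with state in $W^{k_1,\infty}$ and adjoint state in $W^{k_2,\infty}$. We give a short proof of the $L^2$ error estimate $O(h^{\min\{r+1,k_1,k_2\}})$ of W.~Choi and Y.-P.~Choi, using no second derivative of the discrete problem. Under their hypotheses, the approximate controls we obtain are local solutions in the $L^\infty$ sense. We obtain local solutions in the $L^2$ sense, as they state, if in addition the Hamiltonian grows quadratically away from $\bar u$. A counterexample shows that the $L^2$ statement is false without an additional hypothesis.
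\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is about the convergence rate of the discontinuous Galerkin (DG) method for the optimal control problem (OCP)
\begin{equation}\label{ocp}
\mbox{Minimize } J(u,x):=\int_0^T g(t,x(t),u(t))\,dt
\end{equation}
subject to the ordinary differential equations (ODEs) and the constraint
\begin{equation}\label{ode}
x'(t)=f(t,x(t),u(t))\ \mbox{ a.e. on } I:=(0,T),\qquad x(0)=x_0,\qquad u\in\U_{ad}.
\end{equation}
The state $x$ takes values in $\R^d$, and $\U_{ad}$ consists of the controls $u\in\U:=L^\infty(I;\R^m)$ with values in a box $U=\{w\in\R^m: u_\ell\le w\le u_u\}$.

Error estimates under second order conditions are available for several discretizations of such problems, among them the Euler scheme \cite{DH93} and Gauss collocation \cite{HLMRW}. DG methods for ODEs are analyzed in \cite{DHT81,SS00}, and Henriques et al.\ \cite{HLE} applied them to OCPs. Choi and Choi \cite[Theorems 2.3 and 2.4]{CC} stated that a non-degenerate local solution $\bar u$ is approximated in $L^2$ by local solutions of the DG problem of degree $r$ with error $O(h^k)$. Here $k=\min\{r+1,k_1,k_2\}$, and $k_1$, $k_2$ are the orders of smoothness of the optimal state and adjoint state. Following Neitzel and Vexler \cite{NV12}, they compute the second derivatives of the continuous and discrete costs and transfer coercivity from one to the other.

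In this paper we prove the estimate by a shorter route. The statement in \cite{CC} needs a correction, however. Local solutions are defined there by $L^2$ neighborhoods, and with that definition the result is false: Section \ref{sec-ex} gives a smooth example with no discrete local solution near $\bar u$. The gap is in the proof of \cite[Lemma 4.2]{CC}, where the second derivative of the cost at $\bar u$ is written with the derivatives of $f$ and $g$ evaluated at $(t,\bar x,u)$ instead of $(t,\bar x,\bar u)$. It is an instance of the two-norm discrepancy \cite{Io79,Ma81}. We therefore prove the estimate, with the same discrete problem, error norm and rate, in two forms.
\begin{enumerate}[(i)]
\item Under exactly the hypotheses of \cite{CC}, it holds for discrete solutions that are local in the $L^\infty$ sense.
\item If the Hamiltonian also grows quadratically away from $\bar u$ (Assumption 2 below), it holds for discrete solutions that are local in the $L^2$ sense.
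\end{enumerate}
The extra condition in (ii) is satisfied in every case in which the conclusion of \cite[Lemma 4.2]{CC} is true. It follows from the other hypotheses when $f$ is affine and $g$ is convex in $u$.

We write $\|\cdot\|_p$ for the norm of $L^p(I)$ and $(\cdot,\cdot)_I$ for the inner product of $L^2(I)$. As in \cite{CC}, our standing hypothesis is
\begin{equation}\label{reg}
f,g\in C([0,T];W^{3,\infty}(\R^d\times\Omega))\quad\mbox{for every ball }\Omega\subset\R^m.
\end{equation}
Let $G(u)$ be the solution of the initial value problem in \eqref{ode}, and let $j(u):=J(u,G(u))$. The OCP then reads
\begin{equation}\label{red}
\min_{u\in\U_{ad}} j(u).
\end{equation}

\begin{defn}
Let $p\in\{2,\infty\}$. A feasible control of a minimization problem is an \emph{$L^p$-local solution} if it minimizes the cost among the feasible controls in some $L^p$ ball centered at it.
\end{defn}

The main point of the proof is that the gradient of the discrete cost $j_h$ satisfies
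\begin{equation}\label{idea}
\|\nabla j_h(u)-\nabla j(u)\|_2\le C\big(h^k+h\|u-\bar u\|_2\big)\qquad\forall\,u\in\U_{ad}.
\end{equation}
The state of an arbitrary control may be rough, but it differs from the smooth optimal state by $O(\|u-\bar u\|_2)$ in $H^1$, and the method is still of first order on this difference. The same is true of the adjoint state. The last term of \eqref{idea} is absorbed by the quadratic growth of $j$, and the error estimate follows in one line, namely \eqref{oneline}. We need no second derivative of $j_h$, no formula for $j''$, no discrete Gr\"onwall inequality and no prior DG error estimate. Only textbook theorems are used without proof.

Several ingredients are borrowed. Comparing minimizers through quadratic growth and a Lipschitz bound on the difference of the costs is the argument of Bonnans and Shapiro \cite[Proposition 4.32]{BS00}. Error estimates that use second order information on the continuous problem alone are known for elliptic control problems \cite{CT12,CNR}. What we add to this approach is the bound \eqref{idea}, which gives high order from regularity at $\bar u$ only. The projection in Section \ref{sec-dg} is the usual one for DG time stepping \cite{SS00,Th06}, and the weighted norm in Appendix \ref{app-dg} is Bielecki's \cite{Bi56}. The growth properties in Section \ref{sec-2nd} are known in substance \cite{Ma81,BO10,BDP14}, and the splitting of a perturbation into small and large values comes from the decomposition principle of \cite{BO10,BDP14}.

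Section \ref{sec-dg} describes the discretization and states the main results. Section \ref{sec-adj} proves \eqref{idea}, and Section \ref{sec-2nd} treats the growth of $j$. The main results are proved in Section \ref{sec-semi}, and form (ii) is extended to discretized controls in Section \ref{sec-full}. Section \ref{sec-ex} contains the counterexample. Appendix \ref{app-dg} proves two lemmas on the DG scheme. Appendix \ref{app-shift} proves a lemma needed only for form (i) and the counterexample.

\section{DG formulation}\label{sec-dg}

We first rewrite the DG scheme as an integral equation. Take any mesh $0=t_0<\dots<t_N=T$, and put $I_n=(t_{n-1},t_n)$ and $h=\max_n|I_n|$. Let $X_h^r$ be the space of $\R^d$-valued functions that are polynomials of degree at most $r$ on each $I_n$, with $X_h^{-1}=\{0\}$. Writing $z_n^\pm$ for the one-sided limits at $t_n$ and $[z]_n=z_n^+-z_n^-$, we set
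\[
B(z,\varphi):=\sum_{n=1}^N(z',\varphi)_{I_n}+\sum_{n=1}^{N-1}[z]_n\cdot\varphi_n^++z_0^+\cdot\varphi_0^+.
\]
The discrete state $x_h=G_h(u)\in X_h^r$ is defined by
\begin{equation}\label{dg}
B(x_h,\varphi)=(f(\cdot,x_h,u),\varphi)_I+x_0\cdot\varphi_0^+\qquad\forall\,\varphi\in X_h^r,
\end{equation}
and the discrete cost is $j_h(u):=J(u,G_h(u))$. The index $h=0$ will refer to the continuous problem, so that $G_0=G$ and $j_0=j$. Constants $C$ depend neither on the mesh nor on the variable control $u$. The threshold $h_0\in(0,1]$ may be decreased finitely many times.

For $z$ continuous on $[0,T]$, let $\pi_hz\in X_h^r$ be determined by
\begin{equation}\label{proj}
(\pi_hz)_n^-=z(t_n)\quad(1\le n\le N),\qquad \pi_hz-z\perp X_h^{r-1}\ \mbox{ in }L^2(I).
\end{equation}
We define
\[
K_0w(t):=\int_0^tw(s)\,ds,\qquad K_h:=\pi_hK_0,\qquad D_h:=K_h-K_0,
\]
and denote $L^2$ adjoints by a star. In particular $K_0^*w(t)=\int_t^Tw(s)\,ds$. The next two lemmas are proved in Appendix \ref{app-dg}.

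\begin{lem}\label{lem-K}
The function $K_hw$ is the only $z\in X_h^r$ with $B(z,\varphi)=(w,\varphi)_I$ for all $\varphi\in X_h^r$. Moreover, for $D\in\{D_h,D_h^*\}$, $p\in\{2,\infty\}$ and $1\le k\le r+1$,
\begin{equation}\label{D}
\|Dw\|_p\le Ch\|w\|_p\qquad\mbox{and}\qquad\|Dw\|_p\le Ch^k\|w\|_{W^{k-1,\infty}}.
\end{equation}
\end{lem}

\begin{lem}\label{lem-stab}
Let $F(t,z)$ be measurable in $t$ and $L$-Lipschitz in $z$, with $F(\cdot,0)$ bounded. Let $K\in\{K_h,K_h^*\}$ with $0\le h<h_0$. Then $\mathcal A(z):=z-KF(\cdot,z)$ is a bijection of $L^\infty(I;\R^d)$, and
\[
\|z-\tilde z\|_p\le C\|\mathcal A(z)-\mathcal A(\tilde z)\|_p,\qquad p\in\{2,\infty\}.
\]
Here $h_0$ and $C$ depend only on $L$, $T$ and $r$.
\end{lem}

Since $B(x_0,\varphi)=x_0\cdot\varphi_0^+$ for the constant function $x_0$, both \eqref{ode} and \eqref{dg} take the form
\begin{equation}\label{int}
G_h(u)=x_0+K_hf(\cdot,G_h(u),u),\qquad 0\le h<h_0.
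\end{equation}
By Lemma \ref{lem-stab}, this equation is uniquely solvable for all $u$ in a fixed bounded neighborhood of $\U_{ad}$ in $\U$.

Let $V(u)$ be the least total variation of a representative of $u\in\U$, and let $\V_R=\{u\in\U:V(u)\le R\}$. For a control of bounded variation we always use the representative that is right-continuous on $I$, whose variation is $V(u)$. For a fixed $R>0$, the semi-discrete problem of \cite{CC} is
\begin{equation}\label{semi}
\min_{u\in\U_{ad}\cap\V_R}j_h(u).
\end{equation}
The hypotheses of \cite{CC} on the reference control are the following.

\medskip
\noindent\textbf{Assumption 1.} The control $\bar u\in\U_{ad}\cap\V_{R/2}$ is an $L^2$-local solution of \eqref{red}, and there is $\gamma>0$ such that $j''(\bar u)(v,v)\ge\gamma\|v\|_2^2$ for all $v\in\U$.
\medskip

Let $\bar x=G(\bar u)$, and let $\bar\lambda$ be the adjoint state of $\bar u$ (Definition \ref{def-adj}). We introduce the Hamiltonian and its restriction to the optimal trajectory:
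\[
H(t,x,w,\lambda):=g(t,x,w)-\lambda\cdot f(t,x,w),\qquad \Phi(t,w):=H(t,\bar x(t),w,\bar\lambda(t)).
\]
The next condition is imposed only where we say so.

\medskip
\noindent\textbf{Assumption 2.} There is $\alpha>0$ such that $\Phi(t,w)-\Phi(t,\bar u(t))\ge\alpha|w-\bar u(t)|^2$ for a.e.\ $t\in I$ and all $w\in U$.
\medskip

Our first result gives the approximate solutions.

\begin{thm}\label{thm-1}
Let $\bar u$ satisfy Assumption 1. There is $h_0>0$ such that the following holds for $0<h<h_0$.
\begin{enumerate}[(i)]
\item Problem \eqref{semi} has an $L^\infty$-local solution $\bar u_h$ with $\|\bar u_h-\bar u\|_2\le Ch$.
\item If Assumption 2 also holds, then \eqref{semi} has an $L^2$-local solution $\bar u_h$ with $\|\bar u_h-\bar u\|_2\le Ch$. One may take any minimizer of $j_h$ on $\{u\in\U_{ad}\cap\V_R:\|u-\bar u\|_2\le\ep\}$, where $\ep>0$ is small and independent of $h$.
\end{enumerate}
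\end{thm}

The second gives their rate of convergence.

\begin{thm}\label{thm-2}
Let $\bar u_h$ be the solution constructed in either case of Theorem \ref{thm-1}, under the assumptions of that case. If $\bar x\in W^{k_1,\infty}(I;\R^d)$ and $\bar\lambda\in W^{k_2,\infty}(I;\R^d)$ with $k_1,k_2\ge1$, then
\[
\|\bar u_h-\bar u\|_2\le Ch^{\min\{r+1,k_1,k_2\}}.
\]
\end{thm}

From now on Assumption 1 is in force and $k:=\min\{r+1,k_1,k_2\}$. The choice $k_1=k_2=1$ is always possible, because $\bar x$ and $\bar\lambda$ are Lipschitz continuous.

\section{Adjoint states}\label{sec-adj}

Here we prove \eqref{idea}. Equation \eqref{int} lets us compute the continuous and discrete gradients together.

\begin{defn}\label{def-adj}
For $0\le h<h_0$, the adjoint state $\lambda_h=\lambda_h(u)$ is the solution, given by Lemma \ref{lem-stab}, of
\begin{equation}\label{adj}
\lambda_h=-K_h^*\pa_xH(\cdot,G_h(u),u,\lambda_h).
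\end{equation}
For $h=0$ we drop the index. In that case \eqref{adj} is the usual equation $\lambda'=\pa_xg-(\pa_xf)^\top\lambda$ with $\lambda(T)=0$.
\end{defn}

\begin{lem}\label{lem-grad}
For $0\le h<h_0$ we have $j_h'(u)v=(\nabla j_h(u),v)_I$, where
\[
\nabla j_h(u):=\pa_uH(\cdot,G_h(u),u,\lambda_h(u)).
\]
The map $\nabla j_h$ is of class $C^1$ from a neighborhood of $\U_{ad}$ in $\U$ into $\U$.
\end{lem}

\begin{proof}
By \eqref{reg}, the superposition operators of $f$, $g$, $\pa_xH$ and $\pa_uH$ are $C^1$ on $L^\infty$. The linearizations of \eqref{int} and \eqref{adj} in their unknowns are invertible by Lemma \ref{lem-stab}. Hence $G_h$, $\lambda_h$ and $\nabla j_h$ are $C^1$, by the implicit function theorem. The derivative $y=G_h'(u)v$ satisfies $y=K_h(\pa_xf\,y+\pa_uf\,v)$, so \eqref{adj} gives
\[
(\pa_xg,y)_I-(\lambda_h,\pa_xf\,y)_I=(\pa_xH,y)_I=-(\lambda_h,\pa_xf\,y+\pa_uf\,v)_I.
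\]
Thus $(\pa_xg,y)_I=-(\lambda_h,\pa_uf\,v)_I$, and $j_h'(u)v=(\pa_xg,y)_I+(\pa_ug,v)_I=(\pa_uH,v)_I$.
\end{proof}

\begin{lem}\label{lem-key}
For $u\in\U_{ad}$, $0\le h<h_0$ and $p\in\{2,\infty\}$, we have
\begin{align}
\|\nabla j_h(u)-\nabla j(u)\|_p&\le C\big(h^k+h\|u-\bar u\|_p\big),\label{key}\\
\|\nabla j_h(u)-\pa_w\Phi(\cdot,u)\|_\infty&\le C\big(h+\|u-\bar u\|_2\big).\label{frozen}
\end{align}
\end{lem}

\begin{proof}
Let $x=G(u)$ and $\lambda=\lambda(u)$. Gr\"onwall's inequality for the two ODEs gives
\begin{equation}\label{lip}
\|\lambda\|_\infty\le C,\qquad\|x-\bar x\|_\infty+\|\lambda-\bar\lambda\|_\infty\le C\|u-\bar u\|_2.
\end{equation}
This proves the lemma for $h=0$, so let $h>0$. Inserting \eqref{lip} into the ODEs, we get $\|x'-\bar x'\|_p+\|\lambda'-\bar\lambda'\|_p\le C\|u-\bar u\|_p$. We apply the first bound in \eqref{D} to these differences and the second to $\bar x'$ and $\bar\lambda'$. This yields
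\begin{equation}\label{res}
\|D_hx'\|_p+\|D_h^*\lambda'\|_p\le C\big(h^k+h\|u-\bar u\|_p\big).
\end{equation}
These two terms are the residuals of $x$ and $\lambda$ in the discrete equations:
\[
x-K_hf(\cdot,x,u)=x_0-D_hx',\qquad \lambda+K_h^*\pa_xH(\cdot,x,u,\lambda)=D_h^*\lambda'.
\]
Since $\lambda$ is bounded, replacing $x$ by $x_h=G_h(u)$ in the second identity changes its left side by at most $C\|x_h-x\|_p$ in $L^p$. Comparing with \eqref{int} and \eqref{adj} by Lemma \ref{lem-stab}, we find
\[
\|x_h-x\|_p\le C\|D_hx'\|_p,\qquad\|\lambda_h-\lambda\|_p\le C\big(\|D_h^*\lambda'\|_p+\|x_h-x\|_p\big).
\]
By Lemma \ref{lem-grad}, $|\nabla j_h(u)-\nabla j(u)|\le C(|x_h-x|+|\lambda_h-\lambda|)$ a.e., so \eqref{key} follows from \eqref{res}. Finally, \eqref{frozen} follows from its case $h=0$ and from \eqref{key} with $p=\infty$, because $U$ is bounded.
\end{proof}

\section{Second order analysis}\label{sec-2nd}

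This section involves only the continuous cost. We first show that it grows quadratically in an $L^\infty$ neighborhood of $\bar u$.

\begin{lem}\label{lem-weak}
There is $\delta>0$ such that every $u\in\U_{ad}$ with $\|u-\bar u\|_\infty\le\delta$ satisfies
\[
j''(u)(v,v)\ge\frac\gamma2\|v\|_2^2\quad\forall\,v\in\U,\qquad j(u)-j(\bar u)\ge\frac\gamma4\|u-\bar u\|_2^2.
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem-grad}, $j$ is $C^2$ and $(j''(u)-j''(\bar u))(v,w)=(M_uv,w)_I$, where $M_u$ is an operator on $L^\infty$ whose norm $\mu(u)$ tends to $0$ with $\|u-\bar u\|_\infty$. Second derivatives are symmetric, so
\[
\|M_uv\|_1=\sup_{\|w\|_\infty\le1}(v,M_uw)_I\le\mu(u)\|v\|_1.
\]
Riesz--Thorin interpolation between $L^1$ and $L^\infty$ gives $\|M_uv\|_2\le C\mu(u)\|v\|_2$, which proves the first inequality. The second follows from Taylor's formula and the optimality condition $j'(\bar u)(u-\bar u)\ge0$.
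\end{proof}

Next we relate the growth of $j$ to that of the Hamiltonian.

\begin{lem}\label{lem-strong}
With $\delta$ as above, all $t\in I$ and $w\in U$ with $|w-\bar u(t)|<\delta$ satisfy
\begin{equation}\label{point}
\Phi(t,w)-\Phi(t,\bar u(t))\ge\frac\gamma4|w-\bar u(t)|^2.
\end{equation}
Moreover, Assumption 2 holds if and only if there are $c,\ep>0$ such that
\begin{equation}\label{growth}
j(u)-j(\bar u)\ge c\|u-\bar u\|_2^2
\end{equation}
for all $u\in\U_{ad}$ with $\|u-\bar u\|_2\le\ep$.
\end{lem}

\begin{proof}
Integrating \eqref{frozen} with $h=0$ along a segment, we get for $u,\tilde u\in\U_{ad}$
\begin{equation}\label{diff}
\Big|j(u)-j(\tilde u)-\int_I\big(\Phi(t,u)-\Phi(t,\tilde u)\big)dt\Big|\le C\big(\|u-\bar u\|_2+\|\tilde u-\bar u\|_2\big)\|u-\tilde u\|_1.
\end{equation}
Take $\tilde u=\bar u$, and let $u$ equal $w$ on $[t,t+\theta)$ and $\bar u$ elsewhere. The right side is $O(\theta^{3/2})$, so as $\theta\to0^+$,
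\[
\frac{j(u)-j(\bar u)}{\theta}\to\Phi(t,w)-\Phi(t,\bar u(t)),\qquad\frac{\|u-\bar u\|_2^2}{\theta}\to|w-\bar u(t)|^2.
\]
Hence Lemma \ref{lem-weak} implies \eqref{point}, and \eqref{growth} on an $L^2$ ball implies Assumption 2.

Conversely, suppose that Assumption 2 holds. Given $u\in\U_{ad}$, put $v=u-\bar u$ and $E=\{|v|>\delta\}$. Let $\tilde u$ equal $\bar u$ on $E$ and $u$ elsewhere, so that $\|u-\tilde u\|_1\le\|v\|_2^2/\delta$. We apply \eqref{diff} to $j(u)-j(\tilde u)$ and Lemma \ref{lem-weak} to $j(\tilde u)-j(\bar u)$, and obtain
\[
j(u)-j(\bar u)\ge\alpha\int_E|v|^2dt-\frac C\delta\|v\|_2^3+\frac\gamma4\int_{I\setminus E}|v|^2dt.
\]
This gives \eqref{growth} when $\|v\|_2$ is small.
\end{proof}

\begin{rem}
The conclusion of \cite[Lemma 4.2]{CC} is that $j''$ is uniformly coercive on an $L^2$ neighborhood of $\bar u$ in $\U_{ad}$. Whenever this is true, Taylor's formula gives \eqref{growth} there, and so Assumption 2 holds.

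Assumption 2 also holds if each $\Phi(t,\cdot)$ is convex on $U$, for instance if $f$ is affine and $g$ is convex in $u$. To see this, fix $\theta\in(0,1]$ with $\theta\operatorname{diam}U<\delta$ and apply \eqref{point} at $\bar u(t)+\theta(w-\bar u(t))$. Convexity then gives $\alpha=\gamma\theta/4$.
\end{rem}

\section{Existence and convergence in the semi-discrete case}\label{sec-semi}

Both main results rest on the following lemma.

\begin{lem}\label{lem-min}
Let $S\subset\U_{ad}\cap\V_R$ be closed in $L^2$ and contain $\bar u$. Suppose that \eqref{growth} holds on $S$ for some $c>0$. Then for $0<h<h_0$ the cost $j_h$ has a minimizer on $S$, and every minimizer $\bar u_h$ satisfies $\|\bar u_h-\bar u\|_2\le Ch^k$. The constants $h_0$ and $C$ depend on $S$ only through $c$.
\end{lem}

\begin{proof}
By Helly's selection theorem $S$ is compact in $L^2$. By \eqref{frozen} the gradient of $j_h$ is bounded on $\U_{ad}$, so $j_h$ is $L^2$-continuous there. Hence a minimizer $\bar u_h$ exists. Put $v=\bar u_h-\bar u$. Using $j_h(\bar u_h)\le j_h(\bar u)$ and integrating \eqref{key} along the segment from $\bar u$ to $\bar u_h$, we obtain
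\begin{equation}\label{oneline}
c\|v\|_2^2\le j(\bar u_h)-j(\bar u)\le(j-j_h)(\bar u_h)-(j-j_h)(\bar u)\le C\big(h^k+h\|v\|_2\big)\|v\|_2.
\end{equation}
The estimate follows as soon as $Ch\le c/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-1} (ii)]
Take $\ep$ from Lemma \ref{lem-strong} and $S=\{u\in\U_{ad}\cap\V_R:\|u-\bar u\|_2\le\ep\}$. By Lemma \ref{lem-min}, minimizers on $S$ exist and satisfy $\|\bar u_h-\bar u\|_2\le Ch<\ep$ for small $h$. They are therefore $L^2$-local solutions of \eqref{semi}.
\end{proof}

For part (i) we minimize over an $L^\infty$ ball, and we have to keep the minimizer away from its boundary. Needle variations could violate the constraint $V(u)\le R$, so we vary the time instead. This gives the next lemma, a version of the classical constancy of the Hamiltonian, which is proved in Appendix \ref{app-shift}.

\begin{lem}\label{lem-shift}
Let $u\in\U_{ad}\cap\V_R$, let $\omega\subset I$ be an open interval, and let $\phi\in C^1(\R^m)$ and $\rho>0$. Suppose that every $\tilde u\in\U_{ad}$ in some $L^2$ neighborhood of $u$ satisfies
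\begin{enumerate}[(a)]
\item $|\nabla j_h(\tilde u)-\nabla\phi(\tilde u)|\le\rho$ a.e.\ on $\omega$;
\item $j_h(\tilde u)\ge j_h(u)$, provided that $\tilde u\in\V_R$, $\tilde u=u$ outside $\omega$, and $\tilde u(\omega)\subset u(\omega)$.
\end{enumerate}
Then $\phi(u(a))\le\phi(u(b))+\rho R$ for all $a,b\in\omega$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm-1} (i)]
Let $0<\eta<\delta/2$. The constants $C$ below do not depend on $\eta$. Since $\bar u$ has bounded variation and $\pa_w\Phi$ is uniformly continuous on $[0,T]\times U$, finitely many points divide $I$ into open intervals $\omega$ such that
\[
|\bar u(t)-\bar u(\tau)|\le\eta,\qquad|\pa_w\Phi(t,w)-\pa_w\Phi(\tau,w)|\le\eta\qquad\forall\,t,\tau\in\omega,\ w\in U.
\]
Choose a point $\tau_\omega$ in each $\omega$, let $s$ be the step function equal to $s_\omega:=\bar u(\tau_\omega)$ on $\omega$, and put
\[
S=\{u\in\U_{ad}\cap\V_R:\|u-s\|_\infty\le\delta/2\}.
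\]
This set contains $\bar u$, and \eqref{growth} holds on it with $c=\gamma/4$ by Lemma \ref{lem-weak}. Lemma \ref{lem-min} gives a minimizer $\bar u_h$ on $S$ with $\|\bar u_h-\bar u\|_2\le Ch$. Consequently, if $h$ is small depending on $\eta$, each $\omega$ contains a point $b$ with $|\bar u_h(b)-s_\omega|\le2\eta$.

We apply Lemma \ref{lem-shift} to $\bar u_h$ with $\phi=\Phi(\tau_\omega,\cdot)$. Condition (a) holds with $\rho=\eta+Ch$ for $\|\tilde u-\bar u_h\|_2\le h$, by \eqref{frozen}. Condition (b) holds because the controls described there belong to $S$. Together with \eqref{point}, the lemma gives for all $a\in\omega$
\[
\frac\gamma4|\bar u_h(a)-s_\omega|^2\le\phi(\bar u_h(a))-\phi(s_\omega)\le\phi(\bar u_h(b))-\phi(s_\omega)+\rho R\le C(\eta+h).
\]
Choosing first $\eta$ and then $h_0$ small, we get $\|\bar u_h-s\|_\infty\le\delta/4$. So $S$ contains every $u\in\U_{ad}\cap\V_R$ with $\|u-\bar u_h\|_\infty\le\delta/4$, and $\bar u_h$ is an $L^\infty$-local solution.
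\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2}]
In both cases $\bar u_h$ minimizes $j_h$ on a set $S$ to which Lemma \ref{lem-min} applies. Hence $\|\bar u_h-\bar u\|_2\le Ch^k$.
\end{proof}

\begin{rem}
The same rate holds for any local solution $u_h$ of \eqref{semi}, in either sense, such that $j''$ is coercive with constant $\gamma/2$ on the segment from $\bar u$ to $u_h$. This includes all those with $\|u_h-\bar u\|_\infty\le\delta$. Indeed, $v=u_h-\bar u$ satisfies $j_h'(u_h)v\le0\le j'(\bar u)v$. Hence $\frac\gamma2\|v\|_2^2\le(j'(u_h)-j_h'(u_h))v$, and \eqref{key} applies.
\end{rem}

\section{Existence and convergence in the fully discrete case}\label{sec-full}

We now discretize the controls as well. Let $\U_h\subset\U_{ad}$ be a closed subset of a finite dimensional space, and consider
\begin{equation}\label{full}
\min_{u\in\U_h}j_h(u).
\end{equation}
Under Assumption 2, the same argument gives the rates stated in \cite[Section 6]{CC}.

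\begin{thm}
Let Assumptions 1 and 2 hold, and let $k_1,k_2$ be as in Theorem \ref{thm-2}. Suppose that there are $w_h\in\U_h$ and $a>0$ with $\|w_h-\bar u\|_2=O(h^a)$. Then for small $h$ problem \eqref{full} has an $L^2$-local solution $\bar u_h$ with
\[
\|\bar u_h-\bar u\|_2=O(h^{\min\{r+1,k_1,k_2,a/2\}}).
\]
If $j'(\bar u)=0$, then $a/2$ may be replaced by $a$.
\end{thm}

\begin{proof}
Take $c,\ep$ from Lemma \ref{lem-strong}. For small $h$ the compact set $\{u\in\U_h:\|u-\bar u\|_2\le\ep\}$ contains $w_h$. Let $\bar u_h$ minimize $j_h$ on it, and put $v=\bar u_h-\bar u$ and $e=w_h-\bar u$. By \eqref{key}, and by \eqref{frozen} with $h=0$, we have $\|\nabla j_h(u)-\nabla j(\bar u)\|_2\le C(h^k+\|u-\bar u\|_2)$ on $\U_{ad}$. Arguing as in \eqref{oneline}, we find
\[
c\|v\|_2^2-C\big(h^k+h\|v\|_2\big)\|v\|_2\le j_h(w_h)-j_h(\bar u)\le j'(\bar u)e+C\big(h^k+\|e\|_2\big)\|e\|_2.
\]
For small $h$, Young's inequality gives $\|v\|_2^2\le C(h^{2k}+\|e\|_2^2+|j'(\bar u)e|)$, which contains both estimates. In particular $\|v\|_2<\ep$, so $\bar u_h$ is a local solution.
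\end{proof}

\section{A counterexample}\label{sec-ex}

We show that Assumption 2 cannot be omitted from Theorem \ref{thm-1} (ii). Let $T=d=m=1$, $U=[0,1]$, $x_0=1$, and
\[
f(t,x,u)=e^t,\qquad g(t,x,u)=W(u)+u^2(3-2u)\sin^2(x-e^t),\qquad W(u)=u^2(1-u)^2.
\]
These functions satisfy \eqref{reg}. Every control has the state $e^t$ and the adjoint state $0$, so $j(u)=\int_IW(u)\,dt$. The control $\bar u\equiv1$ is a global minimizer with $V(\bar u)=0$ and $j''(\bar u)(v,v)=2\|v\|_2^2$. Thus all hypotheses of \cite[Theorems 2.3 and 2.4]{CC} hold, and those theorems would give $L^2$-local solutions converging to $\bar u$.

\begin{prop}
Let $r\ge0$ and $R\ge1$. There are $\kappa,h_0>0$ such that for $0<h<h_0$ problem \eqref{semi} with the above data has no $L^2$-local solution $u$ with $\|u-\bar u\|_2\le\kappa/2$.
\end{prop}

\begin{proof}
The discrete state $x_h$ does not depend on the control. Put $c_h=\sin^2(x_h-e^t)$. By Lemma \ref{lem-K}, $|x_h-e^t|\le Ch$, and a polynomial meets $e^t$ only finitely often. Hence $0<c_h\le Ch^2$ a.e.\ for small $h$. We have
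\begin{equation}\label{exgrad}
j_h(u)=\int_I\big(W(u)+c_hu^2(3-2u)\big)dt,\qquad\nabla j_h(u)=2u(1-u)(1-2u+3c_h).
\end{equation}
Fix $\kappa\in(0,1/4)$ with $(\lfloor R\rfloor+1)(1-2\kappa)>R$, and suppose that $u$ is an $L^2$-local solution with $\|u-1\|_2\le\kappa/2$.

There is $b\in I$ with $|u(b)-1|\le\kappa/2$. Lemma \ref{lem-shift}, with $\omega=I$, $\phi=W$ and $\rho=Ch^2$, gives $W(u)\le\kappa^2/4+CRh^2<W(\kappa)$ on $I$ for small $h$. So $u$ takes its values in $[0,\kappa)\cup(1-\kappa,1]$.

Let $\hat u$ be $u$ rounded to the nearest integer. Along any partition, each change of $\hat u$ contributes at least $1-2\kappa$ to the variation of $u$. There are thus at most $\lfloor R\rfloor$ changes, and $\hat u\in\U_{ad}\cap\V_R$. This set is convex, so $(\nabla j_h(u),\hat u-u)_I\ge0$. By \eqref{exgrad}, for small $h$ the integrand is negative wherever $u\ne\hat u$. Hence $u=\hat u$.

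So $u$ is a nonzero step function with values in $\{0,1\}$, and the cost of such a function is $\int_{\{u=1\}}c_h\,dt$. If $u$ has a jump, we move it slightly so as to shrink $\{u=1\}$, which keeps the variation. If $u\equiv1$, we set it to $0$ on a short interval $(0,\theta)$, which gives variation $1\le R$. In both cases a feasible control arbitrarily close to $u$ in $L^2$ has a smaller cost. This is a contradiction.
\end{proof}

\appendix

\section{Consistency and stability of the DG discretization of ODEs}\label{app-dg}

On $I_n$, let $Q$ be the $L^2$ projection onto the polynomials of degree less than $r$, and let $\ell$ be the Legendre polynomial of degree $r$ with $\ell(t_n)=1$. The conditions \eqref{proj} say that
\[
\pi_hz=Qz+(z-Qz)(t_n)\,\ell\quad\mbox{on }I_n.
\]
Thus $\pi_h$ acts on each interval separately and reproduces polynomials of degree at most $r$. By scaling, it is bounded in the supremum norm by a constant depending only on $r$.

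\begin{proof}[Proof of Lemma \ref{lem-K}]
For $\varphi\in X_h^r$, integration by parts gives
\[
B(z,\varphi)=-\sum_{n=1}^N(z,\varphi')_{I_n}-\sum_{n=1}^{N-1}z_n^-\cdot[\varphi]_n+z_N^-\cdot\varphi_N^-.
\]
By \eqref{proj}, it follows that $B(K_hw,\varphi)=B(K_0w,\varphi)=(w,\varphi)_I$. So the square linear system defined by $B$ on $X_h^r$ is solvable for every right side, and hence uniquely solvable.

On $I_n$, the function $K_0w$ differs by a constant from $\int_{t_{n-1}}^tw\,ds$. Therefore $D=D_h$ satisfies
\begin{equation}\label{local}
\|Dw\|_{L^\infty(I_n)}\le C\|w\|_{L^1(I_n)},\qquad1\le n\le N.
\end{equation}
This is equivalent to the symmetric bound $|(Dw,\tilde w)_I|\le C\sum_n\|w\|_{L^1(I_n)}\|\tilde w\|_{L^1(I_n)}$, so \eqref{local} holds for $D=D_h^*$ too. H\"older's inequality now gives the first estimate in \eqref{D}.

Both operators vanish on $X_h^{r-1}$. For $D_h$ the reason is that $K_0X_h^{r-1}\subset X_h^r$, and for $D_h^*$ it is that the range of $D_h$ is orthogonal to $X_h^{r-1}$. Choose a piecewise Taylor polynomial $q\in X_h^{r-1}$ with $\|w-q\|_\infty\le Ch^{k-1}\|w\|_{W^{k-1,\infty}}$, taking $q=0$ if $k=1$. The first estimate, applied to $w-q$, gives the second.
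\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-stab}]
We may assume $L>0$. For $K=K_h$ we use the equivalent norm $\|e^{-4Lt}z\|_p$. In this norm $K_0$ is bounded by $1/(4L)$, by Young's convolution inequality, and $D_h$ is bounded by $Ce^{4LT}h$, by \eqref{D}. For small $h$ the map $z\mapsto K_hF(\cdot,z)$ therefore has Lipschitz constant at most $1/2$. This gives the estimate, and the contraction principle in $L^\infty$ gives bijectivity. For $K=K_h^*$ we use the weight $e^{-4L(T-t)}$ instead.
\end{proof}

\section{Variation of the time variable}\label{app-shift}

\begin{proof}[Proof of Lemma \ref{lem-shift}]
By right-continuity we may assume that $a$ and $b$ are distinct continuity points of $u$. Let $a<b$; the other case is its mirror image. For $0<\theta<b-a$ put
\[
u_\theta(t)=u(\min\{t+\theta,b\})\quad\mbox{for }t\in[a,b],\qquad u_\theta=u\quad\mbox{elsewhere}.
\]
This is the composition of $u$ with a nondecreasing map, so $V(u_\theta)\le R$. If $\nu(t)$ denotes the variation of $u$ on $[a,\min\{t,b\}]$, then
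\[
\|u_\theta-u\|_1\le\int_a^b\big(\nu(t+\theta)-\nu(t)\big)dt\le R\theta.
\]
In particular $u_\theta\to u$ in $L^2$. For small $\theta$ we use (b), and then (a) along the segment from $u$ to $u_\theta$, to obtain
\begin{align*}
0\le j_h(u_\theta)-j_h(u)&\le\int_a^b\big(\phi(u_\theta)-\phi(u)\big)dt+\rho R\theta\\
&=\theta\phi(u(b))-\int_a^{a+\theta}\phi(u)\,dt+\rho R\theta.
\end{align*}
Dividing by $\theta$ and letting $\theta\to0^+$ proves the claim.
\end{proof}

\end{document}
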